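\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Pow}{\mathcal{P}}
\newcommand{\hel}{\operatorname{hel}}
\newcommand{\cost}{\operatorname{cost}}

\title{Sketching and Hashing Supermodular Hamming Similarities:\\
Equivalence up to a Nearly Optimal Logarithmic Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A supermodular Hamming similarity on the subsets of an $n$-element set has the form $S(X,Y)=1-g(X\triangle Y)$, where $g$ is normalized, monotone and submodular.
We characterize the similarities of this kind that have short sketches, and we determine, up to a factor $\log\log n$, how far they can be from having a locality sensitive hash (LSH). Distortion is measured multiplicatively on $1-S$.
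Suppose that at every threshold, two parties with shared randomness can compare $1-S$ to the threshold, up to a factor $D$, by exchanging $s$ bits.
We show that nine parities of each set then suffice for approximation $O(sD)$, and that $S$ has an LSH of distortion $O(sD\log n)$ which simply restricts a set to a random collection of coordinates.
Conversely, we construct supermodular Hamming similarities with nine-bit sketches of constant approximation for which every LSH, and every embedding of $1-S$ into $L_1$, has distortion $\Omega(\log n/\log\log n)$.
The upper bound needs only that $g$ be normalized, monotone and subadditive, and in that class it is tight for constant $s$ and $D$.
\end{abstract}

\section{Introduction}

An LSH for a similarity $S$ is a random hash under which two objects collide with probability equal to their similarity \cite{Broder,Charikar}. Its purpose is compression: after hashing, a few bits per object are enough to compare objects. Hashing is only one way to compress, however. A general sketch may use an arbitrary decoding rule, and a communication protocol may also use interaction.

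Berman and Blaschko \cite{BB} observed that the classical set similarities that have an LSH are supermodular in the symmetric difference of their arguments. They asked for necessary and sufficient conditions under which a metric supermodular similarity is LSHable \cite[Problem~2]{BB}. They singled out the \emph{supermodular Hamming similarities}, whose complements are the submodular Hamming metrics of Gillenwater et al.\ \cite{Gillenwater}. We answer the approximate form of their question for this class. We then ask whether hashing captures everything that can be compressed: if a supermodular Hamming similarity can be estimated from a few bits by any means, is it close to an LSHable one?

We show that it is, up to a factor $O(\log n)$ (key result~\ref{k:equiv}). The reason is that any protocol can be replaced by sampling coordinates from a suitable correlated distribution (key result~\ref{k:sampling}). The distribution depends on the scale of the distance, and the logarithm is the price of serving all scales with one hash. Diminishing returns might be expected to remove this price, but they do not (key result~\ref{k:gap}).

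The closest earlier work is that of Andoni, Krauthgamer and Razenshteyn \cite{AKR}. They proved that a $d$-dimensional norm with $s$-bit sketches of approximation $D$ embeds into $\ell_{1-\varepsilon}$ with distortion $O(sD/\varepsilon)$, and into $\ell_1$ with distortion $O(sD\log d)$. Their proof uses the scaling of vectors, which has no counterpart for sets. Their theorem also fails for general metrics, by a result of Khot and Naor \cite{KN}. Our upper bound is an analogue for set similarities. It shares with \cite{AJP,AKR} the passage from a protocol to a Hilbert space map through the information method of \cite{BJKS}, and it uses unions of random sets in place of scaling. Sketchable metrics that are far from $L_1$ were known (see \cite{AKR,KN}), but to our knowledge none was a submodular Hamming metric. Our construction combines a system of skew lines with the truncation idea behind the matroids of Balcan and Harvey \cite{BH}.

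Two related lines of work measure error differently. The LSH distortion of \cite{CKPT,CGKT} is multiplicative in $S$, whereas ours is multiplicative in $1-S$. Yaroslavtsev and Zhou \cite{YZ} study $\F_2$-linear sketches of submodular functions with additive error.

\subsection{Summary of Key Results}

Below, $S(X,Y)=1-g(X\triangle Y)$, where $g$ is a normalized, monotone and subadditive function on the subsets of an $n$-element set. This includes every supermodular Hamming similarity.
\begin{enumerate}
\item \label{k:coverage} Up to a factor $2$, the least distortion of an LSH for $S$ is the least factor within which a coverage function approximates $g$ (Proposition~\ref{prop:coverage}).
\item \label{k:sampling} If $g$ has $s$-bit protocols of approximation $D$ at every threshold, then at every threshold it has a coordinate-sampling hash, and a nine-bit $\F_2$-linear sketch, of approximation $O(sD)$ (Theorem~\ref{thm:sampling} and Proposition~\ref{prop:sketch}).
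\item \label{k:equiv} Under the same hypothesis, $S$ has an LSH of distortion $O(sD\log n)$ (Theorem~\ref{thm:equiv}). For a family of such similarities, sketches of constant size and approximation exist exactly when $1-(1-S)^p$ has an LSH of constant distortion, for any fixed $0<p<1$ (Corollary~\ref{cor:power}).
\item \label{k:gap} Some supermodular Hamming similarities have sketches of constant size and approximation, yet need distortion $\Omega(\log n/\log\log n)$ in every LSH and in $L_1$ (Theorem~\ref{thm:gap}). If $g$ need only be subadditive, the lower bound is $\Omega(\log n)$ (Proposition~\ref{prop:subadditive}).
\end{enumerate}

\begin{table}[ht]
\caption{Worst-case $L_1$ distortion of spaces that have sketches of constant size and approximation. In the last two rows, the same bounds hold for the distortion of an LSH.}
\centering
\begin{tabular}{lll}
\toprule
\textbf{class} & \textbf{upper bound} & \textbf{lower bound}\\
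\midrule
$d$-dimensional norms & $O(\log d)$ \cite{AKR} & not studied here\\
$g$ monotone, subadditive & $O(\log n)$ (Thm.~\ref{thm:equiv}) & $\Omega(\log n)$ (Prop.~\ref{prop:subadditive})\\
$g$ monotone, submodular & $O(\log n)$ (Thm.~\ref{thm:equiv}) & $\Omega(\log n/\log\log n)$ (Thm.~\ref{thm:gap})\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:open} lists what remains open, and Section~\ref{sec:sub} recalls the set functions that we use. Section~\ref{sec:lsh} proves the upper bounds, and Section~\ref{sec:gap} the lower bounds.

\subsection{Open Problems}\label{sec:open}

\begin{problem}[The exact gap]
Is there a family of supermodular Hamming similarities with sketches of constant size and approximation whose hashing distortion is $\Omega(\log n)$?
\end{problem}
We lose a factor $\log\log n$ because consecutive scales in Section~\ref{sec:construction} differ by a polynomial in the number of scales. Proposition~\ref{prop:subadditive} avoids this loss, but does not give a submodular function.

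\begin{problem}[Efficient hashes]
For which representations of $g$ can an LSH of nearly optimal distortion be sampled in polynomial time?
\end{problem}
Our hashes come from a minimax argument over exponentially many sets. They do not answer the algorithmic part of \cite[Problem~2]{BB}, nor its version for exact LSHability.

\begin{problem}[Beyond Hamming similarities]
How far from LSHable can a sketchable metric supermodular similarity be when, like the Jaccard index, it is not a function of $X\triangle Y$ alone?
\end{problem}

\section{Submodularity and Coverage}\label{sec:sub}

Let $V$ be a set of $n$ elements. We say that $A$ \emph{meets} $T$ if $A\cap T\neq\emptyset$.

\begin{definition}[Gauge]
A \emph{gauge} is a function $g:\Pow(V)\to\mathbb{R}_+$ that is monotone and subadditive, with $g(\emptyset)=0<g(V)$. It is \emph{submodular} if $g(A)+g(A')\ge g(A\cup A')+g(A\cap A')$ for all $A,A'$. When $g\le1$ we write $S_g(X,Y)=1-g(X\triangle Y)$. If $g$ is also submodular, $S_g$ is a \emph{supermodular Hamming similarity} \cite{BB}.
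\end{definition}

For every gauge, $g(X\triangle Y)$ is a pseudometric. If $Z$ is a uniformly random subset of $A$, then $Z$ and $A\setminus Z$ have the same law, and $g(Z)+g(A\setminus Z)\ge g(A)$. Hence
\begin{equation}\label{eq:half}
g(A)/2\le \E\, g(Z)\le g(A),\qquad \Pr[g(Z)\ge g(A)/2]\ge 1/2 .
\end{equation}

\begin{definition}[Coverage distortion]
A \emph{coverage function} has the form $c(A)=\sum_{T\neq\emptyset}c_T\,[A\text{ meets }T]$ with weights $c_T\ge0$. The \emph{coverage distortion} $\kappa(g)$ is the least $\Delta$ such that $g\le c\le\Delta g$ for some coverage function $c$.
\end{definition}

Coverage functions are monotone and submodular. So is $\min(t,c)$ for a constant $t>0$. The next lemma is standard; compare \cite[Theorem~1.3]{Devanur}.

\begin{lemma}\label{lem:poisson}
For a coverage function $c$ and $t>0$, there is a random set $U$ with $\Pr[A\text{ meets }U]=1-e^{-c(A)/t}$ for all $A$. In particular, some coverage function lies between $(1-1/e)\min(t,c)$ and $\min(t,c)$.
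\end{lemma}
\begin{proof}
Select each $T$ independently with probability $1-e^{-c_T/t}$, and let $U$ be the union of the selected sets. Then $A\mapsto t\Pr[A\text{ meets }U]$ is a coverage function. The bounds follow from $(1-1/e)\min(1,x)\le1-e^{-x}\le\min(1,x)$.
\end{proof}

We also average over translations, a familiar device in embedding theory \cite{AMM}.

\begin{lemma}\label{lem:fourier}
Let $\psi$ map $\Pow(V)$ into a Hilbert space. Put $\delta(Z)=\E_W\|\psi(W)-\psi(W\triangle Z)\|^2$, where $W$ is uniform in $\Pow(V)$. Then $c(A)=\E_{Z\subseteq A}\,\delta(Z)$, with $Z$ uniform in $\Pow(A)$, is a coverage function.
\end{lemma}
\begin{proof}
Write $\psi(W)=\sum_T\hat\psi(T)(-1)^{|W\cap T|}$. By Parseval's identity,
\[
\delta(Z)=4\sum_T\|\hat\psi(T)\|^2\,[\,|Z\cap T|\text{ is odd}\,].
\]
The intersection is odd with probability $1/2$ if $A$ meets $T$, and with probability $0$ otherwise. Thus $c_T=2\|\hat\psi(T)\|^2$.
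\end{proof}

\section{Locality Sensitive Hashability and Sketchability}\label{sec:lsh}

\subsection{Hashing Distortion is Coverage Distortion}

\begin{definition}[Hashing distortion]
For a gauge $g\le1$, let $\lambda(S_g)$ be the least $\Delta$ for which there is a random hash $h$ on $\Pow(V)$ with
\[
g(X\triangle Y)/\Delta\le\Pr[h(X)\ne h(Y)]\le g(X\triangle Y)\qquad\text{for all }X,Y.
\]
\end{definition}
Thus $\lambda(S_g)=1$ exactly when $S_g$ is LSHable.

\begin{proposition}\label{prop:coverage}
For every gauge $g\le 1$ we have $\kappa(g)/2\le\lambda(S_g)\le\kappa(g)$. The upper bound is attained by a hash of the form $h(X)=X\cap T$ with $T$ random. The same inequalities hold for the least distortion of $g(X\triangle Y)$ in $L_1$.
\end{proposition}
\begin{proof}
Take a coverage function with $g/\kappa(g)\le c\le g$. Its total weight is $c(V)\le1$. Choose $T$ with probability $c_T$, and choose $T=\emptyset$ with the remaining probability. Then $\Pr[X\cap T\neq Y\cap T]=c(X\triangle Y)$.

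For any random hash, $\Pr[h(X)\neq h(Y)]$ is an $L_1$ pseudometric \cite{Charikar}. Every $L_1$ pseudometric has the form $\|\psi(X)-\psi(Y)\|^2$ for a map $\psi$ into Hilbert space. Suppose that this quantity lies between $g(X\triangle Y)/\Delta$ and $g(X\triangle Y)$. By \eqref{eq:half}, the coverage function of Lemma~\ref{lem:fourier} lies between $g/(2\Delta)$ and $g$. Hence $\kappa(g)\le2\Delta$.
\end{proof}

\subsection{Protocols Yield Coordinate Sampling}

\begin{definition}[Sketchability]
A gauge is \emph{$(s,D)$-sketchable}, where $s,D\ge1$, if for every $r>0$ there is a public-coin protocol with the following properties. Alice holds $X$, Bob holds $Y$, and they exchange at most $s$ bits, the last of which is the answer. With probability at least $0.9$, the answer is ``near'' if $g(X\triangle Y)\le r$, and ``far'' if $g(X\triangle Y)>Dr$. We write $\sigma(g)$ for the infimum of $sD$ over such pairs.
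\end{definition}

Any number of rounds is allowed, so this covers sketches in the usual sense. The next definition describes a much more restricted scheme. It generalizes the bit sampling of Indyk and Motwani \cite{IM} by allowing correlated coordinates.

\begin{definition}[Samplability]
A gauge is \emph{$\gamma$-samplable}, where $\gamma\ge1$, if for every $t>0$ there is a random set $T_t\subseteq V$ such that
\[
\Pr[A\text{ meets }T_t]\le g(A)/t\ \text{ for all }A,\qquad
\Pr[A\text{ meets }T_t]\ge 1/2\ \text{ if }g(A)\ge\gamma t .
\]
\end{definition}

Coverage distortion, sketchability and samplability are unchanged when $g$ is multiplied by a positive constant.

\begin{proposition}\label{prop:sketch}
Every gauge $g$ is $\kappa(g)$-samplable. A $\gamma$-samplable gauge has, at every threshold, an $\F_2$-linear sketch of nine bits with approximation $45\gamma$. It is therefore $(10,45\gamma)$-sketchable.
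\end{proposition}
\begin{proof}
For the first claim, apply Lemma~\ref{lem:poisson} to a coverage function with $g/\kappa(g)\le c\le g$.

For the second, we use random parities as in \cite{KOR}. Put $t=45r$. Draw nine independent copies of $T_t$, and a uniformly random subset of each. The sketch of $X$ lists the parities of its intersections with these nine subsets. We answer ``near'' when the two sketches agree. Each bit differs with probability $\frac12\Pr[X\triangle Y\text{ meets }T_t]$. So a near pair is rejected with probability at most $9/90$, and a far pair is accepted with probability at most $(3/4)^9<0.1$.
\end{proof}

We now prove the converse. For distributions $P,Q$ on a finite set, let $\hel^2(P,Q)=\frac12\|\sqrt P-\sqrt Q\|_2^2$. We use three facts from \cite{BJKS}.
\begin{itemize}
\item[(H1)] If $b$ is a uniform bit and $\Pi$ has conditional law $P_b$, then the mutual information in bits satisfies $I(b;\Pi)\ge\hel^2(P_0,P_1)$.
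\item[(H2)] If $P(x,y)$ is the law of the transcript of a private-coin protocol on input $(x,y)$, then $\hel^2(P(x,y),P(x',y))\le2\hel^2(P(x,y),P(x',y'))$.
\item[(H3)] The total variation distance between $P$ and $Q$ is at most $\sqrt2\,\hel(P,Q)$.
\end{itemize}

Fix an $(s,D)$-sketchable gauge $g$ and a threshold $r$. Put $g_r=\min(1,g/r)$, which is again a gauge. Call $A$ \emph{large} if $g(A)>2(D+1)r$.

\begin{lemma}\label{lem:info}
Let $k\ge1$ be an integer, and let $B$ be a random set with $\E\,g_r(B)\le1/(10k)$. There is a coverage function $c\le1$ such that $\E\,c(B)\le4s/k$, and $c(A)\ge1/25$ for every large $A$.
\end{lemma}
\begin{proof}
Let $Z_1,\dots,Z_k$ be independent, each a uniformly random subset of a fresh copy of $B$. Give each index $i$ a uniformly random owner $o_i\in\{\text{Alice},\text{Bob}\}$ and a uniform bit $b_i$. Let $W$ be uniform in $\Pow(V)$, and let $\xi$ denote the public coins. All these choices are independent.

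Each player takes as input the symmetric difference of $W$ and of those $Z_i$ that the player owns and that have $b_i=1$. Let $\Pi$ be the transcript, and put $\Theta=(\xi,W,(Z_i,o_i)_{i\le k})$. The bits $b_i$ are independent given $\Theta$, so
\[
s\ge I(b_1,\dots,b_k;\Pi\mid\Theta)\ge\sum_iI(b_i;\Pi\mid\Theta)=k\,I(b_1;\Pi\mid\Theta).
\]

Put $\omega=(\xi,(Z_i,o_i)_{i\ge2})$. For fixed $\omega$, define a private-coin protocol on inputs $(X,Y)$ as follows. The players draw the bits $b_i$, $i\ge2$, that they own. They modify their inputs by the corresponding sets $Z_i$, and then run the given protocol with coins $\xi$. Let $P_\omega(X,Y)$ be the law of its transcript. With $W'=W\triangle Z_1$, fact (H1) gives
\[
\E\hel^2\bigl(P_\omega(W,W),P_\omega(W',W)\bigr)+\E\hel^2\bigl(P_\omega(W,W),P_\omega(W,W')\bigr)\le 2s/k .
\]
Given $\omega$ and $Z_1$, the pairs $(W,W')$ and $(W',W)$ have the same law. We may therefore exchange $W$ and $W'$ in the second term. The triangle inequality for $\hel$ then gives $\E\,\delta(Z_1)\le4s/k$, where
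\[
\delta(Z)=\E_{\omega,W}\hel^2\bigl(P_\omega(W,W),P_\omega(W\triangle Z,W\triangle Z)\bigr)\le1 .
\]
Apply Lemma~\ref{lem:fourier} to $\psi(W)=\sqrt{P_\omega(W,W)/2}$ and average over $\omega$. This shows that $c(A)=\E_{Z\subseteq A}\delta(Z)$ is a coverage function. It satisfies $c\le1$ and $\E\,c(B)=\E\,\delta(Z_1)\le4s/k$.

Now fix $Z$ with $g(Z)>(D+1)r$. Since $\E\,g_r(Z_2\cup\dots\cup Z_k)\le1/10$, we have $g(Z_2\cup\dots\cup Z_k)\le r$ with probability at least $0.9$. On this event, the modified inputs obtained from $(W,W)$ are at distance at most $r$. Those obtained from $(W\triangle Z,W)$ are at distance more than $Dr$. The answer ``near'' therefore has probability at least $0.81$ in the first case, and at most $0.19$ in the second. By (H3) and Jensen's inequality,
\[
\E\hel^2\bigl(P_\omega(W,W),P_\omega(W\triangle Z,W)\bigr)\ge 0.6^2/2=0.18 .
\]
Fact (H2) gives $\delta(Z)\ge0.09$. By \eqref{eq:half}, every large $A$ has $c(A)\ge0.045>1/25$.
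\end{proof}

Lemma~\ref{lem:info} controls $c$ only on average, and only down to an additive constant. Taking unions turns this into a bound that is linear in $g$ and holds for every set.

\begin{theorem}\label{thm:sampling}
Every $(s,D)$-sketchable gauge is $(2\cdot10^4\,sD)$-samplable.
\end{theorem}
\begin{proof}
Fix $r$. Let $\mathcal K$ be the set of coverage functions $c\le1$ that are at least $1/50$ on every large set. It is compact and convex, and it contains $A\mapsto[A\neq\emptyset]$. We claim that
\begin{equation}\label{eq:linear}
c\le80s\,g_r\qquad\text{for some }c\in\mathcal K .
\end{equation}
By the minimax theorem, it suffices to find, for each nonnegative measure $\nu$ on $\Pow(V)$, some $c\in\mathcal K$ with $\int c\,d\nu\le80s\int g_r\,d\nu$. By continuity we may assume that $\int g_r\,d\nu>0$. After scaling $\nu$, we may assume that $\int g_r\,d\nu=1/(10k)$, where $k=400s$.

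Let $B$ be the union of the sets in a Poisson process of intensity $\nu$. By subadditivity, $\E\,g_r(B)\le1/(10k)$. Write $\nu[T]$ for the $\nu$-measure of the sets that meet $T$. Then
\[
\Pr[B\text{ meets }T]=1-e^{-\nu[T]}\ge\tfrac12\min(1,\nu[T]).
\]
The function $c$ of Lemma~\ref{lem:info} has $\E\,c(B)\le1/100$, and hence
\[
\sum_Tc_T\min(1,\nu[T])\le1/50 .
\]
Set $c_T$ to zero whenever $\nu[T]>1$. This removes total weight at most $1/50$, so the new function $c$ belongs to $\mathcal K$. It satisfies
\[
\int c\,d\nu=\sum_Tc_T\,\nu[T]\le1/50=80s\int g_r\,d\nu .
\]
This proves \eqref{eq:linear}.

Given $t$, take $r=4000st$ and $c$ as in \eqref{eq:linear}. By Lemma~\ref{lem:poisson}, there is a random set $T_t$ that meets each $A$ with probability $1-e^{-50c(A)}$. This is at most $4000s\,g(A)/r=g(A)/t$. It is at least $1-1/e$ when $g(A)>8000(D+1)st$.
\end{proof}

\begin{remark}
Let $g$ be $\gamma$-samplable, let $a\ge2\gamma$, and take $t=ar/\gamma$. The hash $X\mapsto X\cap T_t$ collides with probability at least $p_1=1-\gamma/a$ at distances up to $r$. It collides with probability at most $p_2=1/2$ at distances of $ar$ or more. So any $(s,D)$-sketchable gauge has a near neighbor exponent $\log p_1/\log p_2=O(sD/a)$ \cite{IM}, with no dependence on $n$.
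\end{remark}

\subsection{From One Scale to All Scales}

\begin{theorem}\label{thm:equiv}
If $g$ is a $\gamma$-samplable gauge, then $\kappa(g)\le8\gamma(3+\log_2n)$. Consequently, there is an absolute constant $C$ such that every gauge $g\le1$ satisfies
\[
\sigma(g)/C\le\lambda(S_g)\le C\,\sigma(g)\log(2n).
\]
\end{theorem}
\begin{proof}
Let $t$ range over the integer powers of $2$. Put $V_t=\{v:g(\{v\})>\gamma t/n\}$, and define the coverage function
\[
c(A)=\sum_t t\,\Pr[A\text{ meets }T_t\cap V_t].
\]
The term indexed by $t$ is at most $\min(t,g(A))$, and it vanishes when $t\ge n\,g(A)$. The terms with $t\le g(A)$ sum to at most $2g(A)$. At most $1+\log_2n$ other terms are nonzero. Hence $c\le(3+\log_2n)g$.

If $g(A)>0$, choose $t$ with $2\gamma t\le g(A)<4\gamma t$. By subadditivity $g(A\setminus V_t)\le\gamma t$, so $g(A\cap V_t)\ge\gamma t$. Therefore $c(A)\ge t/2>g(A)/(8\gamma)$. This proves the first claim.

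The upper bound on $\lambda(S_g)$ now follows from Theorem~\ref{thm:sampling} and Proposition~\ref{prop:coverage}. For the lower bound, Propositions~\ref{prop:coverage} and~\ref{prop:sketch} give $\sigma(g)\le450\kappa(g)\le900\lambda(S_g)$.
\end{proof}

The logarithm disappears if the distance is raised to a power below one. This parallels the embedding into $\ell_{1-\varepsilon}$ in \cite{AKR}.

\begin{corollary}\label{cor:power}
Let $g\le1$ be a gauge and let $0<p<1$. Then
\[
\lambda(S_{g^p})=O\!\left(\frac{\sigma(g)^p}{p(1-p)}\right)\qquad\text{and}\qquad \sigma(g)\le10\,\bigl(90\,\lambda(S_{g^p})\bigr)^{1/p}.
\]
\end{corollary}
\begin{proof}
The function $g^p$ is a gauge. Suppose that $g$ is $\gamma$-samplable, and put $c(A)=\sum_tt^p\Pr[A\text{ meets }T_t]$, where $t$ ranges over the integer powers of $2$. Splitting the sum at $t=g(A)$ gives
\[
c(A)\le g(A)^p\left(\frac1{1-2^{-p}}+\frac1{1-2^{p-1}}\right).
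\]
The term with $g(A)/(2\gamma)<t\le g(A)/\gamma$ gives $c(A)\ge\frac12\bigl(g(A)/(2\gamma)\bigr)^p$. The first bound follows from Theorem~\ref{thm:sampling} and Proposition~\ref{prop:coverage}.

For the second bound, $g^p$ is $(10,90\lambda(S_{g^p}))$-sketchable by Propositions~\ref{prop:coverage} and~\ref{prop:sketch}. A protocol for $g^p$ with approximation $D$ is a protocol for $g$ with approximation $D^{1/p}$.
\end{proof}

Theorem~\ref{thm:equiv} also turns lower bounds for coverage approximation into lower bounds for communication.

\begin{corollary}
For infinitely many $n$, there is a submodular gauge that is $(s,D)$-sketchable only if $sD=\Omega(n^{1/3}/\log^3n)$.
\end{corollary}
\begin{proof}
Some submodular gauges have $\kappa(g)=\Omega(n^{1/3}/\log^2n)$ \cite[Table~1]{Devanur}. Apply Theorems~\ref{thm:sampling} and~\ref{thm:equiv}.
\end{proof}

\section{Sketchable Similarities That Are Far from LSHable}\label{sec:gap}

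Both lower bounds in this section follow one plan. There are $J$ scales, and approximating $g$ at each scale requires sets $T$ that are of little use at the other scales. A single random set of constant value meets all $J$ collections so often that its coverage value must be $\Omega(J)$.

\subsection{Subadditive Gauges}

\begin{proposition}\label{prop:subadditive}
For every $J\ge1$, there is a $2$-samplable gauge on $n=4^J$ elements with $\kappa(g)\ge(J+1)/28$.
\end{proposition}
\begin{proof}
Let $V$ be the edge set of the complete bipartite graph with $2^J$ vertices on each side. For $0\le j\le J$, keep each vertex independently with probability $2^{-j}$. Let $U_j$ be the set of edges with both ends kept. Define the gauge
\[
g(A)=\max_{0\le j\le J}2^jp_j(A),\qquad p_j(A)=\Pr[A\text{ meets }U_j].
\]

For $i\le j$, the set $U_i$ can be coupled to contain $2^{j-i}$ independent copies of $U_j$, as in \cite{BT}. Hence $p_i\ge1-\exp(-2^{j-i}p_j)$. It follows that $p_i(A)\ge1-1/e$ whenever $g(A)\ge2^i$. Also $p_i\le g/2^i$. So $g$ is $2$-samplable: take $T_t=V$ for $t\le1$, take $T_t=U_{\lceil\log_2t\rceil}$ for $1<t\le2^J$, and take $T_t=\emptyset$ for larger $t$.

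Let $A_j$ consist of $4^j$ independent uniform edges. A binomial variable with integer mean has that mean as a median. So $U_j$ contains at least a fraction $4^{-j}$ of all edges with probability at least $1/4$. Therefore $\E\,g(A_j)\ge2^j(1-1/e)/4\ge2^j/7$.

Let $B$ be the set of edges at a uniformly random vertex, so that $g(B)\le1$. If $\Pr[B\text{ meets }T]=\theta$, then $T$ contains at most a fraction $\theta^2$ of all edges. Hence
\[
\sum_j2^{-j}\Pr[A_j\text{ meets }T]\le\sum_j\min(2^{-j},2^j\theta^2)\le4\theta .
\]
If $g\le c\le\Delta g$, we multiply by $c_T$ and sum over $T$ to obtain $(J+1)/7\le4\,\E\,c(B)\le4\Delta$.
\end{proof}

\subsection{A Submodular Gauge from Skew Lines}\label{sec:construction}

\begin{theorem}\label{thm:gap}
For every sufficiently large $n$, there is a supermodular Hamming similarity $S_g$ on $n$ elements such that:
\begin{enumerate}
\item $g$ is positive on nonempty sets and $12$-samplable, so it has nine-bit sketches of approximation $540$ at every threshold;
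\item every LSH for $S_g$, and every embedding of $1-S_g$ into $L_1$, has distortion $\Omega(\log n/\log\log n)$.
\end{enumerate}
\end{theorem}

We use $J$ families of lines, one for each scale, and each family partitions the same set of points. A few lines are almost disjoint, even when they come from different families. This lets us lower their values without losing submodularity. All the lines together cover each point $J$ times. This produces a set of constant value that involves every scale.

\paragraph{Parameters.}
Fix $J\ge100$ and put
\[
\eta=8J^{4J},\qquad w_0=0,\qquad w_j=\eta J^{4j}\quad(1\le j\le J),\qquad R=w_J=\eta^2/8 .
\]
Choose a prime $q$ with $R\le q\le2R$, and note that $q\ge J\eta$. Put $L=q^2-1$ and $M=qL$.

\paragraph{Lines.}
View $\F_q\times\F_{q^2}$ as a three-dimensional affine space over $\F_q$. Let $\Omega=\F_q\times(\F_{q^2}\setminus\{0\})$, a set of $M$ points. Choose distinct $\zeta_1,\dots,\zeta_J\in\F_{q^2}\setminus\F_q$. The lines of \emph{level} $j$ are
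\[
C_{j,z}=\{(a,(1+a\zeta_j)z):a\in\F_q\},\qquad z\in\F_{q^2}\setminus\{0\}.
\]
Since $1+a\zeta_j\ne0$, the $L$ lines of one level partition $\Omega$. Their directions $(1,\zeta_jz)$ are distinct, so they are pairwise skew. A line determines $z$ through its point with $a=0$, and then $\zeta_j$ through its direction. Thus all $JL$ lines are distinct, and any two share at most one point.

\paragraph{The base set.}
Let $\Sigma=\F_q^3$. The elements of $V$ are the pairs $(C,y)$, where $C$ is one of these lines and $y:C\to\Sigma$ is an affine map. Thus $|V|=JLq^6$ and $\log|V|=\Theta(J\log J)$.

Write $V_C$ for the set of elements on the line $C$. For a set $\Gamma$ of lines, put $V_\Gamma=\bigcup_{C\in\Gamma}V_C$. For $A\subseteq V$, let $A_{>j}$ be the set of elements of $A$ whose level exceeds $j$.

The element $(C,y)$ \emph{covers} the $q$ \emph{atoms} $(i,y(i))\in\Omega\times\Sigma$ with $i\in C$. Let $a_i(A)$ be the number of atoms over the point $i$ that are covered by $A$. Define
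\begin{align}
f(A)&=\frac1M\sum_{i\in\Omega}a_i(A)+\frac{|A|}{JL},\\
\beta(A)&=\frac1M\sum_{i\in\Omega}\min\bigl(\eta J^2L,\,a_i(A)\bigr)+\sum_C\min\Bigl(\eta,\frac{|A\cap V_C|}{JL}\Bigr).\label{eq:beta}
\end{align}
The function $f$ is a coverage function, and $\beta$ is a sum of truncated coverage functions. They satisfy
\begin{equation}\label{eq:betabounds}
\beta\le f,\qquad\beta(V_C)\le\eta(J^2+1).
\end{equation}

\paragraph{The gauge.}
For a set $\Gamma$ of lines, let $\ell(\Gamma)$ be its highest level, with $\ell(\emptyset)=0$. Put
\begin{align*}
\cost(\Gamma)&=\eta|\Gamma|+w_{\ell(\Gamma)},\\
F(A,\Gamma)&=\cost(\Gamma)+f(A\cup V_\Gamma)-\sum_{C\in\Gamma}f(V_C),\\
g_0(A)&=\min\Bigl\{R,\ \min_{|\Gamma|\le\eta/2}F(A,\Gamma)\Bigr\}.
\end{align*}
Our gauge is
\[
g=g_0+\beta .
\]

\subsection{Submodularity}

The function $F$ is close to the simpler expression $\Phi(A,\Gamma)=\cost(\Gamma)+f(A\setminus V_\Gamma)$.

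\begin{lemma}\label{lem:FPhi}
If $|\Gamma|\le\eta/2$, then $\frac12\Phi(A,\Gamma)\le F(A,\Gamma)\le\Phi(A,\Gamma)$. Moreover, $g_0(A)\le\Phi(A,\Gamma)$ for every $\Gamma$.
\end{lemma}
\begin{proof}
The set $V_C$ covers all atoms over $C$. Two lines share at most one point, and $|\Sigma|/M\le2$. Hence
\[
0\le\sum_{C\in\Gamma}f(V_C)-f(V_\Gamma)\le2\binom{|\Gamma|}2\le\frac{\eta|\Gamma|}2\le\frac{\cost(\Gamma)}2 .
\]
Put $A'=A\setminus V_\Gamma$. Each element of $A'$ covers at most $|\Gamma|$ atoms that are also covered by $V_\Gamma$. Using $q\ge J\eta$, we obtain
\[
0\le f(A')-\bigl(f(A\cup V_\Gamma)-f(V_\Gamma)\bigr)\le\frac{|A'|\,|\Gamma|}{M}\le\frac{|A'|}{2JL}\le\frac{f(A')}2 .
\]
The two middle quantities add up to $\Phi(A,\Gamma)-F(A,\Gamma)$, which proves the first claim. The second claim follows, because $\Phi(A,\Gamma)>R$ whenever $|\Gamma|>\eta/2$.
\end{proof}

The next proof adapts the truncation and uncrossing argument of \cite{BH}.

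\begin{proposition}\label{prop:submodular}
The function $g$ is a submodular gauge and is positive on nonempty sets.
\end{proposition}
\begin{proof}
These properties hold for $\beta$. It remains to show that $g_0$ is monotone and submodular with $g_0(\emptyset)=0$. Monotonicity follows from that of $f$. By Lemma~\ref{lem:FPhi} we have $g_0\ge0$, and $F(\emptyset,\emptyset)=0$.

The function $\cost$ is submodular, $f$ is monotone and submodular, and the last term of $F$ is modular in $\Gamma$. Therefore
\begin{equation}\label{eq:joint}
F(A,\Gamma)+F(A',\Gamma')\ge F(A\cup A',\Gamma\cup\Gamma')+F(A\cap A',\Gamma\cap\Gamma').
\end{equation}

Fix $A$ and $A'$. If $g_0(A)=R$, then $g_0(A\cup A')\le g_0(A)$ and $g_0(A\cap A')\le g_0(A')$, so the submodular inequality holds. The case $g_0(A')=R$ is symmetric.

Otherwise, $g_0(A)=F(A,\Gamma)<R$ and $g_0(A')=F(A',\Gamma')<R$ for some $\Gamma,\Gamma'$ of size at most $\eta/2$. Lemma~\ref{lem:FPhi} gives $\eta|\Gamma|/2<R=\eta^2/8$, so $|\Gamma|<\eta/4$. Likewise $|\Gamma'|<\eta/4$. Hence $\Gamma\cup\Gamma'$ and $\Gamma\cap\Gamma'$ are both allowed in the minimum defining $g_0$, and \eqref{eq:joint} gives the submodular inequality.
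\end{proof}

\subsection{Sketchability}

Up to constant factors and the term $\beta$, the gauge $g$ agrees with
\[
H(A)=\min_{0\le j\le J}\bigl\{w_j+f(A_{>j})\bigr\}.
\]

\begin{lemma}\label{lem:H}
We have $H/2+\beta\le g\le H+2\beta$.
\end{lemma}
\begin{proof}
For every $\Gamma$, the set $A\setminus V_\Gamma$ contains $A_{>\ell(\Gamma)}$, so $\Phi(A,\Gamma)\ge H(A)$. Also $H\le w_J=R$. Lemma~\ref{lem:FPhi} therefore gives $g_0\ge H/2$.

For the upper bound, fix $j$. Let $\Gamma$ be the set of lines of level at most $j$ that carry at least $\eta JL$ elements of $A$. Put $A'=A\setminus(A_{>j}\cup V_\Gamma)$. Then $\eta|\Gamma|+|A'|/(JL)$ is at most the second sum in \eqref{eq:beta}.

Each point lies on $J$ lines, and each line carries fewer than $\eta JL$ elements of $A'$. So $a_i(A')\le\min(\eta J^2L,a_i(A))$ for every $i$. Together these bounds give $\eta|\Gamma|+f(A')\le\beta(A)$. Hence
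\[
g_0(A)\le\Phi(A,\Gamma)\le w_j+f(A_{>j})+\beta(A).
\]
Minimizing over $j$ gives $g_0\le H+\beta$.
\end{proof}

\begin{proposition}\label{prop:samplable}
The gauge $g$ is $12$-samplable.
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:poisson} to each term of \eqref{eq:beta}. This gives a coverage function $\tilde\beta$ with $\beta/2\le\tilde\beta\le\beta$. Given $t>0$, let $j$ be the largest index with $w_j<2t$. The function $u(A)=f(A_{>j})+\tilde\beta(A)$ is a coverage function. By Lemma~\ref{lem:poisson}, there is a random set $T_t$ that meets each $A$ with probability $1-e^{-u(A)/(2t)}$.

For $i\le j$ we have $f(A_{>i})\ge f(A_{>j})$, and for $i>j$ we have $w_i\ge2t$. Thus $\min(2t,f(A_{>j}))\le H(A)$. By Lemma~\ref{lem:H},
\[
\Pr[A\text{ meets }T_t]\le\frac{\min(2t,u(A))}{2t}\le\frac{H(A)+\beta(A)}{2t}\le\frac{g(A)}t .
\]

Suppose that $g(A)\ge12t$. By Lemma~\ref{lem:H}, either $H(A)\ge4t$ or $\beta(A)\ge4t$. In the first case $f(A_{>j})\ge H(A)-w_j>2t$. In the second case $\tilde\beta(A)\ge2t$. In both cases $A$ meets $T_t$ with probability at least $1-1/e$.
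\end{proof}

\subsection{Distance from Coverage Functions}

\begin{proposition}\label{prop:far}
The gauge $g$ has $\kappa(g)\ge J/112$.
\end{proposition}
\begin{proof}
Let $c$ be a coverage function with $g\le c\le\Delta g$. We may assume that $\Delta\le J$. For $T\subseteq V$, put $\theta_C(T)=|T\cap V_C|/|V_C|$. Let $\phi_j(T)$ be the fraction of lines $C$ of level $j$ with $\theta_C(T)>0$, and put
\[
\alpha_j(T)=\frac1L\sum_{C\text{ of level }j}\min\bigl(1,\,w_jL\,\theta_C(T)\bigr).
\]
Note that $\alpha_j\le\phi_j\le1$. We evaluate $c$ on three kinds of random sets.

\emph{Random elements on one line.}
Choose a uniform line $C$ of level $j$, and let $A$ consist of $w_jL$ independent uniform elements of $V_C$. At each point of $C$, their values are independent and uniform in $\Sigma$. Since $w_jL\le q^3=|\Sigma|$, the expected number of distinct values is at least $(1-1/e)w_jL$. Hence $\E f(A)\ge(1-1/e)w_j$.

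Also $f(A)\le2w_j$ always holds, so $H(A)=\min(w_j,f(A))\ge f(A)/2$. Lemma~\ref{lem:H} gives $\E\,g(A)\ge(1-1/e)w_j/4\ge w_j/7$. Since $\Pr[A\text{ meets }T]\le\alpha_j(T)$, we obtain
\begin{equation}\label{eq:serve}
\sum_Tc_T\,\alpha_j(T)\ge w_j/7 .
\end{equation}

\emph{A few whole lines.}
Let $\Gamma$ consist of $m_j=J^{4j-2}$ independent uniform lines of level $j$. By Lemma~\ref{lem:FPhi} and \eqref{eq:betabounds},
\[
g(V_\Gamma)\le\eta m_j+w_j+m_j\eta(J^2+1)\le3w_j .
\]
The set $V_\Gamma$ meets $T$ with probability at least $(1-1/e)\min(1,m_j\phi_j(T))$. Since $\Delta\le J$,
\begin{equation}\label{eq:saturate}
\sum_Tc_T\min\bigl(1,m_j\phi_j(T)\bigr)\le5Jw_j .
\end{equation}

Let $\mathcal T_j=\{T:m_j\phi_j(T)\ge1\}$ and $\mathcal T_j^*=\mathcal T_j\setminus\bigcup_{1\le i<j}\mathcal T_i$. By \eqref{eq:saturate}, the sets outside $\mathcal T_j$ contribute at most $5Jw_j/m_j\le5w_j/J$ to the sum in \eqref{eq:serve}. Again by \eqref{eq:saturate}, the sets in $\bigcup_{i<j}\mathcal T_i$ have total weight at most $\sum_{i<j}5Jw_i\le w_j/J$. Since $6/J\le1/14$, we conclude that
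\begin{equation}\label{eq:own}
\sum_{T\in\mathcal T_j^*}c_T\,\frac{\alpha_j(T)}{w_j}\ge\frac1{14}\qquad(1\le j\le J).
\end{equation}
The families $\mathcal T_1^*,\dots,\mathcal T_J^*$ are disjoint.

\emph{One element on every line.}
Let $x$ be a uniformly random affine map from $\F_q\times\F_{q^2}$ to $\Sigma$. Let $B$ consist of the elements $(C,x|_C)$, over all $JL$ lines $C$. It covers exactly one atom over each point, so $f(B)=2$. Since $g_0\le f$ and $\beta\le f$, we have $g(B)\le4$.

Two points on each of two skew lines are affinely independent. So the restrictions of $x$ to two lines of the same level are independent and uniform. The events $(C,x|_C)\in T$, for $C$ of level $j$, are therefore pairwise independent with probabilities $\theta_C(T)$. Let $\mu$ be the sum of these probabilities. Then $\mu\ge\alpha_j(T)/w_j$, and $\alpha_j(T)/w_j\le1$. The second moment inequality gives
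\[
\Pr[B\text{ meets }T]\ge\frac{\mu}{1+\mu}\ge\frac{\alpha_j(T)}{2w_j}\qquad\text{for every }j .
\]
We apply this bound with index $j$ to the sets in $\mathcal T_j^*$. By \eqref{eq:own},
\[
4\Delta\ge\E\,c(B)\ge\sum_{j=1}^J\sum_{T\in\mathcal T_j^*}c_T\,\frac{\alpha_j(T)}{2w_j}\ge\frac J{28}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Given a large $n$, take the largest $J$ for which the construction has at most $n$ elements. Since $\log|V|=\Theta(J\log J)$, we have $J=\Theta(\log n/\log\log n)$.

Extend $V$ to $n$ elements by adding copies of one element. Evaluate $g$ on a set by replacing each copy with the original. This preserves submodularity and positivity. It preserves samplability, because we can put all copies into $T_t$ together. It cannot decrease $\kappa$, because a restriction of a coverage function is a coverage function. Finally, divide $g$ by $g(V)$.

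By Proposition~\ref{prop:submodular}, $S_g$ is a supermodular Hamming similarity and $g$ is positive on nonempty sets. The rest of the first claim follows from Propositions~\ref{prop:samplable} and~\ref{prop:sketch}. By Propositions~\ref{prop:far} and~\ref{prop:coverage}, both distortions in the second claim are at least $J/224$.
\end{proof}

\end{document}
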